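# How far can conditioning carry dependence in a Gaussian DAG?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sufficiently noisy DAG, marginal dependence fades with distance. Conditioning opens paths that zigzag through colliders, and it is not obvious that the same amount of noise controls them. We show that for Gaussian DAGs it does. Suppose the $R^2$ values of the children of each vertex sum to at most $\beta^2<1$. Then every partial correlation decays exponentially in the length of the shortest d-connecting walk, with constants that depend on $\beta$ alone. The threshold $\beta=1$ is exact. Conditioning does, however, change the behaviour near the threshold: in models without suppression the range of dependence grows from order $(1-\beta)^{-1}$ to exactly order $(1-\beta)^{-3/2}$. For such models with uniform bounds on out-degree and $R^2$, we find the supremum of the partial correlation at every distance. For discrete distributions no fixed level of noise suffices.

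## 1 Introduction

The d-separation criterion says whether a DAG permits two variables to be conditionally dependent, but it is silent on how dependent they may be. Greenland [9] gave epidemiological examples in which the longer of two connecting paths transmits less. Chaudhuri and Richardson [4] ordered the squared partial correlations in a singly connected Gaussian DAG according to where the conditioning set lies relative to the path; see [3] and [12] for later developments. They found that conditioning near a path can strengthen it, and they suggested looking for upper bounds on conditional dependence.

Without conditioning, the reach of dependence is well understood. On a tree with $d$ children per vertex and squared correlation $r$ along each edge, the transition occurs at the Kesten-Stigum point $dr=1$ [10]. Evans and Schulman [8] and Polyanskiy and Wu [13] bound the information sent from a source through an arbitrary DAG by counting directed paths. A d-connecting path, however, may reverse direction at every conditioned collider and continue through any of its parents. Out-degrees therefore no longer limit the number of paths.

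We ask whether a well chosen conditioning set can *carry dependence over long distances in a graph that is too noisy to do so on its own*. Let $\beta^2$ bound the total $R^2$ of the children of any vertex. The answer has four parts.

- In Gaussian DAGs conditioning cannot move the threshold $\beta=1$. No assumption on degrees, signs, collinearity or the sizes of the sets is needed (Theorem 1).
- It can lengthen the range of dependence by an unbounded factor. Without suppression the critical exponent changes from $1$ to $3/2$ (Theorem 2).
- In models without suppression, constrained only by out-degree and a common bound on $R^2$, it gains nothing in the worst case (Theorem 3).
- For discrete variables it can remove the threshold altogether (Section 7).

The nearest earlier bounds that allow conditioning appear to be of two kinds. Information percolation [1], [14] treats independent sources given noisy observations of them, and compares the model with an undirected percolation process. Work on structure learning shows that long paths are negligible given a small local separator, assuming that a coefficient matrix has norm below one [2], [18]; see also [5]. The hypothesis of Theorem 1 does not imply that the standardised coefficient matrix has norm below one. Decay estimates for inverses of sparse matrices [7] also apply once eigenvalues are controlled. They measure distance in the moral graph, and so ignore how far a collider lies from the conditioning set.

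Section 2 fixes notation and Section 3 presents two extremal examples. In Section 4 we encode distance by a labelling of the vertices, and Section 5 collects estimates valid for $\beta<1$. The main theorems are in Section 6, the discrete example is in Section 7 and open points are in Section 8. The Appendix verifies the examples of Section 3.

## 2 Some Initial Definitions

Let $G=(V,E)$ be a finite DAG, and write $pa(v)$ and $ch(v)$ for the parents and children of $v$. A Gaussian DAG is given by

$$X_v=\sum_{u\in pa(v)}b_{vu}X_u+\tau_ve_v, \tag{1}$$

where $\tau_v>0$ and the $e_v$ are independent $N(0,1)$ variables. Let $B=(b_{vu})$, with rows $b_v$, and let $|B|=(|b_{vu}|)$. Put $M=\mathrm{diag}(\tau_v^{-1})(I-B)$, so that $e=MX$ and the precision matrix is $M^TM$. Norms are Euclidean for vectors and spectral for matrices. For weights $w_v\ge0$, Cauchy-Schwarz in each row gives

$$\sum_vw_v\Big(\sum_u|b_{vu}x_u|\Big)^2\le\|x\|^2\max_u\sum_{v\in ch(u)}w_v\|b_v\|^2. \tag{2}$$

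For $S\subseteq V$ let $H(S)$ be the span of $\{X_v:v\in S\}$, with covariance as inner product, and let $P_S$ be the orthogonal projection onto it. Throughout, $A,C,Z$ are disjoint sets of vertices with $A$ and $C$ non-empty. The *residual* of $Y$ is $Y-P_ZY$. Our measure of dependence $\rho_{AC|Z}$ is the largest correlation between the residuals of an element of $H(A)$ and an element of $H(C)$. For single vertices it is the absolute partial correlation.

A *walk* is a path on which vertices and edges may repeat. It is *d-connecting given $Z$* if each non-endpoint occurrence of a vertex is a collider exactly when that vertex lies in $Z$. Let $\mathrm{dist}(A,C|Z)$ be the least number of steps in such a walk from $A$ to $C$.

This distance is finite if and only if a d-connecting path exists [11], [15]. It is at least the length of the shortest such path, since erasing loops turns the walk into one. For two d-connected vertices in a singly connected DAG, it equals the length of the path plus twice the distance from each collider down to $Z$. Thus it combines the notions of length in [9] and [4].

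Unless stated otherwise all $X_v$ have variance one. Then $R_v^2=1-\tau_v^2$ is the proportion of the variance of $X_v$ explained by its parents. We say there is *no suppression* if $\|b_v\|^2\le R_v^2$ for every $v$. This holds when the parents of each vertex are independent, as in any singly connected DAG. It also holds in any DAG with non-negative coefficients. We use three classes of models:

- $\mathcal G(\beta)$ contains all Gaussian DAGs with $\sum_{v\in ch(u)}R_v^2\le\beta^2$ for every $u$. These are *subcritical* if $\beta<1$.
- $\mathcal N(\beta)$ contains the members of $\mathcal G(\beta)$ with no suppression.
- $\mathcal N(d,r)$ contains the models with no suppression, out-degree at most $d$ and all $R_v^2\le r$. It is contained in $\mathcal N(\sqrt{dr})$.

For an example of suppression take $X_2=0.7X_1+\tau_2e_2$ and $X_3=0.7(X_2-0.7X_1)/\tau_2+\tau_3e_3$. This model is subcritical with $\beta^2=0.98$, yet $\|b_3\|^2>1.4$.

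For a class of models define

$$F(\ell)=\sup\{\rho_{AC|Z}:\mathrm{dist}(A,C|Z)\ge\ell\},\qquad \xi=\limsup_{\ell\to\infty}\frac{\ell}{\log(1/F(\ell))}, \tag{3}$$

where the supremum is over all models in the class and all $A,C,Z$. We call $\xi$ the *range* of the class. Restricting to $Z=\emptyset$ gives the *marginal range*. From now on $\ell$ is a positive integer and $\varepsilon=1-\beta$.

## 3 Canonical examples

Two families will turn out to be extremal. The calculations are deferred to the Appendix.

**Lemma 3.1.** *Let $d\ge1$, $0<r<1$ and $\beta=\sqrt{dr}$. Consider complete $d$-ary trees directed away from the root, with all coefficients $\sqrt r$. For each $\ell$ there are sets with $\mathrm{dist}(A,C|\emptyset)\ge\ell$ such that, as the depth grows,*

$$\liminf\rho_{AC|\emptyset}\ge\begin{cases}2\beta^\ell/(1+\beta^{2\ell})&\text{if }\beta<1,\\ 1&\text{if }\beta\ge1.\end{cases}$$

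The second family uses conditioning. Let $1/2\le\beta<1$ and $m=\lfloor1/\varepsilon\rfloor\ge2$. Take $n+1$ disjoint binary trees of depth $k$ with all coefficients $\beta/\sqrt2$, and let $U_i^j$ be leaf $i$ of tree $j$, for $0\le j\le n$. Join corresponding leaves of consecutive trees by new paths

$$U_i^{j-1}\to\cdots\to z_i^j\leftarrow\cdots\leftarrow U_i^j \tag{4}$$

with $m$ edges on each side of the collider. On each side the first and last coefficients are $\beta/\sqrt2$ and the others are $\beta$. Let $A$ and $C$ be the leaves of trees $0$ and $n$, and let $Z=\{z_i^j\}$.

**Lemma 3.2.** *This model belongs to $\mathcal N(\beta)$ and has $\mathrm{dist}(A,C|Z)\ge\ell=2mn$. If $k$ is large enough, depending only on $\beta$, then*

$$\rho_{AC|Z}\ge\exp(-16\,\varepsilon^{3/2}\ell).$$

Each tree builds up a large variance in the sum of its leaves. The chains carry this sum a long way with little added noise, and the colliders tie it to the sum for the next tree.

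## 4 A labelling of the vertices associated with a conditioning set

Fix $Z$. A *labelling* is a pair of functions $q\le p$ from $V$ to the integers such that

(i) $q(z)=p(z)$ for $z\in Z$, and

(ii) $q(v)\le q(u)+1$ and $p(u)\le p(v)+1$ for each edge $u\to v$ with $u\notin Z$.

Condition (ii) says that every point of the interval $[q(u),p(u)]$ is within one unit of $[q(v),p(v)]$. If $(q,p)$ is a labelling and $t$ is an integer, then

$$\big((q-t)^+,(p-t)^+\big)\quad\text{and}\quad\big((t-p)^+,(t-q)^+\big) \tag{5}$$

are also labellings.

**Lemma 4.1.** *If $\mathrm{dist}(A,C|Z)\ge\ell$, there is a non-negative labelling with $q=p=0$ on $A$ and $q=p=\ell$ on $C$.*

*Proof.* Consider the d-connecting walks from $A$ to $v$, including those of length zero. For $v\notin Z$, let $q(v)$ be their least length, and let $p(v)$ be the least length of one that does not end with an arrowhead at $v$. For $v\in Z$, let both be the least length of one that does end with an arrowhead. An empty minimum is $\infty$.

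Suppose $u\to v$ and $u\notin Z$. A walk attaining $q(u)$ can be extended to $v$, and a walk attaining $p(v)$ can be extended to $u$. This gives (ii). Finally replace $q$ and $p$ by $\min(q,\ell)$ and $\min(p,\ell)$. □

The next lemma uses exponential weights, as in the method of Combes and Thomas [6]. Here each vertex has an interval of weights, which accounts for the descents from colliders to $Z$. The variables need not have variance one.

**Lemma 4.2.** *In (1) suppose that $\big\||B|\big\|\le\beta$ and $\min_v\tau_v\ge\delta\max_v\tau_v$, where $\beta,\delta>0$. Let $\lambda>0$ satisfy*

$$\beta(\cosh\lambda+\delta^{-1}\sinh\lambda)\le1. \tag{6}$$

*If $\mathrm{dist}(A,C|Z)\ge\ell$, then $\rho_{AC|Z}\le1/\cosh(\lambda\ell)$.*

*Proof.* Take the labelling of Lemma 4.1 and delete all edges out of $Z$. This does not increase $\big\||B|\big\|$. It also leaves the columns of $M$ outside $Z$ unchanged, and hence the conditional covariance given $Z$. Condition (ii) now holds for every edge.

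Let $a$ be a vector supported on $A\cup C\cup Z$, a set on which $q=p$. Write

$$Y^\pm=\sum_ua_u\exp(\pm\lambda q(u))X_u=\sum_uc_u^\pm\tau_ue_u.$$

By (1),

$$c_u^\pm=a_u\exp(\pm\lambda q(u))+\sum_{v\in ch(u)}b_{vu}c_v^\pm. \tag{7}$$

We first show that $\langle Y^+,Y^-\rangle\ge0$. For real $s$ put

$$f_u(s)=\exp(-\lambda s)c_u^+-\exp(\lambda s)c_u^-,\qquad g_u(s)=\exp(-\lambda s)c_u^++\exp(\lambda s)c_u^-.$$

Let $\bar f_u$ and $\bar g_u$ be the maxima of $|f_u|$ and $|g_u|$ on $[q(u),p(u)]$. Since $g_u^2-f_u^2=4c_u^+c_u^-$ is constant, we have $\bar g_u^2-\bar f_u^2=4c_u^+c_u^-$.

For $s\in[q(u),p(u)]$ the term $a_u$ in (7) contributes nothing to $f_u(s)$, so $f_u(s)=\sum_vb_{vu}f_v(s)$. For each child $v$ we may write $s=s'+t$ with $s'\in[q(v),p(v)]$ and $|t|\le1$. Then $f_v(s)=\cosh(\lambda t)f_v(s')-\sinh(\lambda t)g_v(s')$, which gives

$$\bar f_u\le\sum_{v\in ch(u)}|b_{vu}|\,(\bar f_v\cosh\lambda+\bar g_v\sinh\lambda).$$

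Therefore $(1-\beta\cosh\lambda)\|\bar f\|\le\beta\sinh\lambda\,\|\bar g\|$, and (6) yields $\|\bar f\|\le\delta\|\bar g\|$. Consequently

$$4\langle Y^+,Y^-\rangle=\sum_u\tau_u^2(\bar g_u^2-\bar f_u^2)\ge\|\bar g\|^2\min_u\tau_u^2-\|\bar f\|^2\max_u\tau_u^2\ge0.$$

Now let $Y_A$ and $Y_C$ be residuals of elements of $H(A)$ and $H(C)$, with unit variances and covariance $-\rho_{AC|Z}$. Choose $a$ so that $Y^+=Y_A+\exp(\lambda\ell)Y_C$. Then $Y^-$ differs from $Y_A+\exp(-\lambda\ell)Y_C$ by an element of $H(Z)$, which is orthogonal to $Y^+$. Hence

$$0\le\langle Y^+,Y^-\rangle=2-2\rho_{AC|Z}\cosh(\lambda\ell).\qquad\square$$

## 5 Some facts about subcritical DAGs

With suppression, large coefficients may cancel one another and Lemma 4.2 need not apply. In this section the model is any member of $\mathcal G(\beta)$ with $0<\beta<1$. In particular $R_v^2\le\beta^2$ and $\tau_v^2\ge\varepsilon$ for all $v$.

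An element $Y=\sum_va_vX_v$ has two further sets of coordinates, $x_v=\langle Y,X_v\rangle$ and $y_v=\langle Y,e_v\rangle$. They satisfy

$$y=Mx,\qquad a=M^Ty,\qquad\|y\|=\|Y\|. \tag{8}$$

Let $h_S(u)$ be the length of the shortest directed path from $u$ to $S$. If $Y\in H(S)$ then $y_u=0$ whenever $h_S(u)=\infty$, and such terms are omitted from sums.

The induction in the next proof adapts that of [8] and [13, Theorem 5]. The difference is that a signal enters at every vertex, rather than at one source.

**Lemma 5.1.** *(a) If $\beta^2<\theta<1$ and $Y\in H(S)$, then*

$$\sum_u(\theta/\beta^2)^{h_S(u)}y_u^2\le\frac{\|Y\|^2}{1-\theta}.$$

*(b) $\|M^{-1}\|\le1/\varepsilon$.*

*Proof.* Declare each vertex $v$ open with probability $\pi_v=R_v^2/\theta$, independently. Let $\Pi(u,S)$ be the probability that some directed path from $u$ to $S$ has all its vertices after $u$ open. We claim that for every $S$ and every $Y\in H(V)$,

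$$\|P_SY\|^2\le\frac1{1-\theta}\sum_u\Pi(u,S)\,y_u^2. \tag{9}$$

Fix a topological order and use induction on the last vertex $v$ of $S$, the case $S=\emptyset$ being trivial. Put $S'=S\setminus\{v\}$, $S''=S'\cup pa(v)$ and $D=\|P_{S''}Y\|^2-\|P_{S'}Y\|^2$.

Let $W$ be the component of $\sum_ub_{vu}X_u$ orthogonal to $H(S')$, and let $t=\|W\|\le R_v$. Since $W\in H(S'')$, we have $|\langle Y,W\rangle|\le t\sqrt D$. Since $e_v$ is orthogonal to $H(S'')$, we have $X_v-P_{S'}X_v=W+\tau_ve_v$. By Cauchy-Schwarz,

$$\|P_SY\|^2-\|P_{S'}Y\|^2\le\frac{(t\sqrt D+\tau_v|y_v|)^2}{t^2+\tau_v^2}\le\frac{t^2/\pi_v+(1-\theta)\tau_v^2}{t^2+\tau_v^2}\Big(\pi_vD+\frac{y_v^2}{1-\theta}\Big),$$

where $t^2/\pi_v$ is read as zero if $R_v=0$. Because $t^2/(t^2+\tau_v^2)\le R_v^2$, the factor before the last bracket is at most $\theta+(1-\theta)=1$. Thus

$$\|P_SY\|^2\le(1-\pi_v)\|P_{S'}Y\|^2+\pi_v\|P_{S''}Y\|^2+\frac{y_v^2}{1-\theta}.$$

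Conditioning on the state of $v$ shows that $\Pi(u,S)=(1-\pi_v)\Pi(u,S')+\pi_v\Pi(u,S'')+1_{\{u=v\}}$. This proves (9).

Put $\alpha=\beta^2/\theta$. Since $\sum_{v\in ch(u)}\pi_v\le\alpha$, the expected number of open directed paths of length $j$ from any vertex is at most $\alpha^j$. Hence

$$\Pi(u,S)\le\alpha^{h_S(u)},\qquad\sum_v\Pi(u,\{v\})\le\frac1{1-\alpha}.$$

For (a), call the sum $Q$ and set $Y'=\sum_u\alpha^{-h_S(u)}y_ue_u$. Applying (9) to $Y'$ gives $Q=\langle Y,P_SY'\rangle\le\|Y\|\sqrt{Q/(1-\theta)}$.

For (b), take $\theta=\beta$ and sum (9) over all singletons $S$. This gives $\|x\|^2\le\varepsilon^{-2}\|y\|^2$. □

**Lemma 5.2.** *We have $\|M\|\le\varepsilon^{-3/2}$, and for every vector $x$*

$$\sum_v\tau_v^{-2}\Big(\sum_u|b_{vu}x_u|\Big)^2\le\varepsilon^{-3}\|x\|^2. \tag{10}$$

*Proof.* Let $\mu=\|M\|$. The variable $\sum_ub_{vu}X_u-R_v^2X_v$ has variance $R_v^2\tau_v^2$, and its coefficient vector has norm at least $\|b_v\|$. So (8) gives $\|b_v\|^2\le\mu^2R_v^2\tau_v^2$. By (2), the left side of (10) is at most $\beta^2\mu^2\|x\|^2$.

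Splitting $M$ into its diagonal and off-diagonal parts now gives $\mu\le\varepsilon^{-1/2}+\beta\mu$. Both claims follow. □

The last lemma says that $y$ is concentrated near label zero, provided the equations of a residual hold away from that label.

**Lemma 5.3.** *Let $(q,p)$ be a non-negative labelling. Let $x,y$ be any vectors such that*

- *$x_u=0$ for $u\in Z$,*
- *$y_v=(Mx)_v$ whenever $q(v)>0$,*
- *$(M^Ty)_u=0$ whenever $p(u)>0$ and $u\notin Z$.*

*Then*

$$\sum_vp(v)y_v^2\le2\varepsilon^{-4}\big(\varepsilon\|x\|+\|y\|\big)^2.$$

*Proof.* Let $S=Z\cup\{u:p(u)=0\}$ and $h=h_S$. By the third hypothesis $\sum_vy_ve_v\in H(S)$. Lemma 5.1(a) with $\theta=\beta$ gives $\sum_v\beta^{-h(v)}y_v^2\le\|y\|^2/\varepsilon$. For integers $j\ge0$ we have $j\beta^j\le1/\varepsilon$ and $(2j+1)\beta^{j/2}\le2/(1-\sqrt\beta)\le4/\varepsilon$. Hence

$$\sum_vh(v)y_v^2\le\varepsilon^{-2}\|y\|^2,\qquad\sum_v(2h(v)+1)^2y_v^2\le16\varepsilon^{-3}\|y\|^2. \tag{11}$$

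On $S$ we have $p=q$. Applying (ii) along a shortest directed path to $S$ gives $p-q\le2h$. So for an edge $u\to v$ with $u\notin Z$,

$$-1\le q(u)-q(v)\le p(v)+1-q(v)\le2h(v)+1. \tag{12}$$

Every term of $\sum_uq(u)x_u(M^Ty)_u$ vanishes. Subtracting this sum from $\sum_vq(v)y_v(Mx)_v$, and using (12), (10) and (11), we obtain

$$\sum_vq(v)y_v^2=\sum_{u\to v}\frac{y_vb_{vu}x_u}{\tau_v}\big(q(u)-q(v)\big)\le4\varepsilon^{-3}\|x\|\|y\|.$$

Adding $\sum_v(p(v)-q(v))y_v^2\le2\varepsilon^{-2}\|y\|^2$ completes the proof. □

## 6 The main theorems

We first show that conditioning leaves the threshold where it is. Lemma 5.3 gives only slow decay, but it can be restarted at every label, and this makes the decay exponential. Self-improvement of this kind is familiar from statistical mechanics [16].

**Theorem 1.** *Let $0<\beta<1$ and $L=\lceil128\,\varepsilon^{-9}\rceil$. For every model in $\mathcal G(\beta)$ and all $A,C,Z$ with $\mathrm{dist}(A,C|Z)\ge\ell$,*

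$$\rho_{AC|Z}\le4\varepsilon^{-5/2}\,2^{-\ell/(2L)}.$$

*If $\beta\ge1$, then $F(\ell)=1$ for $\mathcal G(\beta)$ at every $\ell$.*

*Proof.* The last statement is Lemma 3.1 with $d=2$ and $r=1/2$.

Let $\beta<1$ and take the labelling of Lemma 4.1. Let $Y$ be the residual of an element of $H(A)$, scaled so that $\|Y\|=1$. Its coordinates satisfy $x=0$ on $Z$, $y=Mx$, and $M^Ty=0$ outside $A\cup Z$. For integers $t\ge0$ define

$$x^t=x\,1_{\{q\ge t\}},\qquad y^t=y\,1_{\{p\ge t\}},\qquad N_t=\varepsilon\|x^t\|+\|y^t\|.$$

Then $N_t$ is non-increasing, and $N_0\le2$ by Lemma 5.1(b). Put $\gamma=\varepsilon^{-2}\sqrt{2/L}\le\varepsilon^{5/2}/8$. We shall show that $N_{t+2L}\le N_t/2$.

*Step 1: the tail of $y$.* If $q(v)>t$, then $x^t$ agrees with $x$ at $v$ and at its parents. This follows from (ii) for parents outside $Z$, and both vectors vanish on $Z$. Hence

$$(Mx^t)_v=y_v=y_v^t\qquad\text{whenever }q(v)>t. \tag{13}$$

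If $p(u)>t$ and $u\notin Z$, then $u\notin A$, and by (ii) $y^t$ agrees with $y$ at $u$ and at its children. Hence $(M^Ty^t)_u=0$. So Lemma 5.3 applies to $(x^t,y^t)$ with the first labelling in (5), and gives

$$\|y^{t+L}\|\le\gamma N_t. \tag{14}$$

*Step 2: the tail of $x$.* Put $a'=x^{t+2L}$. Let $Y'$ be the residual of $\sum_ua'_uX_u$, with coordinates $x',y'$. Then $x'=0$ on $Z$, $y'=Mx'$, and $M^Ty'=a'$ outside $Z$. By Lemma 5.1(b), $\|Y'\|\le\|a'\|/\varepsilon$ and $\varepsilon\|x'\|+\|y'\|\le2\|Y'\|$.

Since $a'$ vanishes where $q<t+2L$, Lemma 5.3 applies to $(x',y')$ with the labelling $\big((t+2L-p)^+,(t+2L-q)^+\big)$. It gives

$$\|y'\,1_{\{q\le t+L\}}\|\le2\gamma\|Y'\|. \tag{15}$$

As $x^t$ vanishes on $Z$, we have $\|a'\|^2=a'\cdot x^t=y'\cdot Mx^t$. On $\{q\le t+L\}$ we bound this inner product using (15) and Lemma 5.2. On the remaining vertices we use (13) and (14). The result is

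$$\|a'\|^2\le2\gamma\varepsilon^{-3/2}\|Y'\|\|x^t\|+\gamma\|Y'\|N_t\le3\gamma\varepsilon^{-5/2}N_t\,\frac{\|a'\|}{\varepsilon}.$$

Thus $\varepsilon\|x^{t+2L}\|\le3\gamma\varepsilon^{-5/2}N_t$. Together with (14) this gives $N_{t+2L}\le4\gamma\varepsilon^{-5/2}N_t\le N_t/2$.

*Step 3: conclusion.* By iteration $N_\ell\le4\cdot2^{-\ell/(2L)}$. Let $Y''$ be the residual of $\sum_{u\in C}a''_uX_u$, with $\|Y''\|=1$. By (8) and Lemma 5.2, $\|a''\|\le\varepsilon^{-3/2}$. Since $q=\ell$ on $C$,

$$\langle Y,Y''\rangle=a''\cdot x^\ell\le\varepsilon^{-5/2}N_\ell.\qquad\square$$

Although the threshold is unchanged, the distance over which dependence survives is not.

**Theorem 2.** *Let $1/2\le\beta<1$. Both $\mathcal G(\beta)$ and $\mathcal N(\beta)$ have marginal range $1/\log(1/\beta)$, which is at most $1/\varepsilon$. The range of $\mathcal N(\beta)$ satisfies*

$$\tfrac1{16}\,\varepsilon^{-3/2}\le\xi\le2\,\varepsilon^{-3/2}.$$

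*Proof.* Suppose $\mathrm{dist}(A,C|\emptyset)\ge\ell$. Directed paths from $u$ to $A$ and to $C$ form a walk without colliders, so $h_A(u)+h_C(u)\ge\ell$ for every $u$. Cauchy-Schwarz and Lemma 5.1(a) then give

$$\rho_{AC|\emptyset}\le\frac{(\beta^2/\theta)^{\ell/2}}{1-\theta}\qquad\text{for every }\theta\in(\beta^2,1).$$

So the marginal range is at most $2/\log(\theta/\beta^2)$, which tends to $1/\log(1/\beta)$ as $\theta\to1$. Directed chains with all coefficients $\beta$ attain this value.

The lower bound on $\xi$ is Lemma 3.2. For the upper bound, (2) shows that $\big\||B|\big\|\le\beta$ in $\mathcal N(\beta)$. Also $\sqrt\varepsilon\le\tau_v\le1$. Take $\delta=\sqrt\varepsilon$ and $\lambda=\varepsilon^{3/2}/2$. Then

$$\cosh\lambda+\delta^{-1}\sinh\lambda\le1+\lambda^2+\frac{3\lambda}{2\delta}\le1+\varepsilon\le\frac1\beta.$$

So (6) holds, and Lemma 4.2 gives $F(\ell)\le2\exp(-\varepsilon^{3/2}\ell/2)$. □

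The example in Lemma 3.2 mixes vertices having two weak children with vertices having one strong child. When out-degree and $R^2$ are bounded separately, the worst case can be found exactly and requires no conditioning.

**Theorem 3.** *Let $d\ge1$ and $0<r<1$. For the class $\mathcal N(d,r)$,*

$$F(\ell)=\begin{cases}\dfrac{2(dr)^{\ell/2}}{1+(dr)^\ell}&\text{if }dr<1,\\[2mm] 1&\text{if }dr\ge1.\end{cases}$$

*The supremum is the same over singly connected DAGs with $Z=\emptyset$.*

*Proof.* Lemma 3.1 gives the lower bounds. Let $\beta=\sqrt{dr}<1$. We equalise the error variances by adding vertices.

Give each $v$ a new parent $W_v$, the last vertex of its own directed chain of $n$ new vertices. The chain has coefficients $\sqrt r$ and error variances $1-r$, so $W_v$ has variance $1-r^n$. In (1) replace $\tau_ve_v$ by

$$\sqrt{r-R_v^2}\;W_v+\sqrt{1-r}\;e_v.$$

As $n\to\infty$ the law of the original variables converges to the given one. An excursion into a new chain can be dropped from any d-connecting walk, so $\mathrm{dist}(A,C|Z)$ is unchanged.

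In the enlarged model all error variances equal $1-r$ and all out-degrees are at most $d$. Every row of the coefficient matrix has squared norm at most $r$, because $\|b_v\|^2+r-R_v^2\le r$. By (2), $\big\||B|\big\|\le\beta$. Condition (6) holds with $\delta=1$ and $\lambda=\log(1/\beta)$, so Lemma 4.2 gives $\rho_{AC|Z}\le2\beta^\ell/(1+\beta^{2\ell})$. Now let $n\to\infty$. □

## 7 Discrete distributions

In a Gaussian model the conditional mutual information satisfies $I(A;C|Z)\le-\frac12|A|\log(1-\rho_{AC|Z}^2)$. By Theorem 1, the information per vertex of $A$ therefore tends to zero with distance, uniformly over any subcritical class $\mathcal G(\beta)$. The following example shows that this fails for discrete variables, however small the analogue of $\beta$ is. Its layout is borrowed from staircase codes [17].

Fix $0<\eta<1$ and $n\ge1$. Take $N$ large, $k=\lceil\eta N\rceil$ and a prime $s\ge2N$. Let $K\subset\mathbb F_s^{2N}$ consist of the values, at $2N$ distinct points, of the polynomials of degree less than $k$. Any $k$ coordinates of a word in $K$ can be prescribed freely, and they determine the word.

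The sources are the entries of $N\times N$ matrices $U^0,\dots,U^n$, independent and uniform on $\mathbb F_s$. For $1\le j\le n$ and $1\le i\le N$, the parents of a vertex $z_i^j$ are column $i$ of $U^{j-1}$ and row $i$ of $U^j$. With probability $\eta$, independently of everything else, $z_i^j$ reports the coset of its parent vector modulo $K$. Otherwise it is blank.

Each vertex has at most two children, and the parents explain at most a fraction $\eta$ of the variance of any function of $z_i^j$. So the analogue of $\beta^2$ is $2\eta$. Let $A=U^0$, $C=U^n$ and $Z=\{z_i^j\}$, so that $\mathrm{dist}(A,C|Z)=2n$.

**Lemma 7.1.** *In this model $I(A;C|Z)\ge(\eta^2-4n/\sqrt N)\,N^2\log s$. In other words, at any prescribed distance, nearly a fraction $\eta^2$ of the entropy of $A$ is shared with $C$ once $N$ is large.*

*Proof.* Let $J_j$ index the non-blank vertices in layer $j$. These sets are independent of the sources and are determined by $Z$. We may therefore compute the information for fixed sets and then average.

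Suppose first that $|J_j|=k$ for all $j$. By translation we may take every reported coset to be $K$. The $k$ words in layer $j$ fix exactly $k$ coordinates of each word in layer $j+1$, and conversely. So the words in layer $1$ are uniform over $s^{k^2}$ possibilities, and they are in bijection with the words in layer $n$. Entries with no non-blank child are independent of everything else. Apart from these entries, $A$ is equivalent to the words in layer $1$ and $C$ to the words in layer $n$. The information is therefore $k^2\log s$.

Adding or removing one report changes the information by at most the entropy of that report, which is at most $2N\log s$. Since $E\big||J_j|-k\big|\le2\sqrt N$, the average information is at least $(k^2-4nN^{3/2})\log s$. □

## 8 Discussion

A single local quantity, the total $R^2$ of the children of a vertex, decides whether long d-connecting paths in a Gaussian DAG are guaranteed to be weak. The guarantee holds simultaneously for all conditioning sets, so it covers the population partial correlations examined by any constraint based search. Theorems 1 to 3 use only second moments. They remain true for partial correlations in linear models with uncorrelated non-Gaussian errors.

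Two questions about suppression remain open. Theorems 1 and 2 place the range of $\mathcal G(\beta)$ between orders $\varepsilon^{-3/2}$ and $\varepsilon^{-9}$, and the exponent $9$ has not been optimised. We also do not know whether the formula in Theorem 3 holds when suppression is allowed.

## 9 Appendix

**Proof of Lemma 3.1.** Let $T_j$ be $d^{-j/2}$ times the sum of the variables at depth $j$, and let $V_j$ be its variance. Then $T_{j+1}$ equals $\beta T_j$ plus an independent error of variance $1-r$. Hence

$$V_0=1,\qquad V_{j+1}=\beta^2V_j+1-r,\qquad\mathrm{Cov}(T_j,T_{j+i})=\beta^iV_j. \tag{16}$$

Each step of a walk changes the depth by one, which gives the required distance in both cases below.

If $\beta\ge1$, let $A$ and $C$ be the vertices at depths $j$ and $j+\ell$. As $j\to\infty$ we have $V_j\to\infty$, while $V_{j+\ell}-\beta^{2\ell}V_j$ is constant. So the squared correlation $\beta^{2\ell}V_j/V_{j+\ell}$ of $T_j$ and $T_{j+\ell}$ tends to one.

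If $\beta<1$, then $V_j\to V_\infty=(1-r)/(1-\beta^2)$. Let $A$ and $C$ be the vertices whose depths are congruent to $0$ and to $\ell$ modulo $2\ell$. Consider $\sum_{j<n}T_{2\ell j}$ and $\sum_{j<n}T_{2\ell j+\ell}$. By (16), each variance and the covariance are respectively

$$nV_\infty\frac{1+\beta^{2\ell}}{1-\beta^{2\ell}}+o(n)\qquad\text{and}\qquad nV_\infty\frac{2\beta^\ell}{1-\beta^{2\ell}}+o(n).$$

Their ratio has the stated limit. □

**Proof of Lemma 3.2.** Each tree vertex has at most two children, with $R^2=\beta^2/2$. Each interior non-collider in (4) has one child, with $R^2=\beta^2$. The two parents of a collider are independent. So the model lies in $\mathcal N(\beta)$. A walk from $A$ to $C$ must traverse a path (4) for each $j$, so it has at least $2mn$ steps.

Let $T^j$ be $2^{-k/2}$ times the sum of the leaves of tree $j$. By (16) with $r=\beta^2/2$, its variance $V_k$ tends to $(1-\beta^2/2)/(1-\beta^2)>1/(4\varepsilon)$. Choose $k$ with $V_k\ge1/(4\varepsilon)$.

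Put $c=\beta^m/2$. Since $(1-\varepsilon)^{1/\varepsilon}\ge1/4$, we have $c\ge1/8$. Each $z_i^j$ equals $c(U_i^{j-1}+U_i^j)$ plus an independent error of variance $1-2c^2$.

The all-ones vector is an eigenvector of the covariance matrix of the leaves. Hence the sums over $i$ of the $U_i^j$ and the $z_i^j$ are jointly independent of the centred vectors. To find the law of $(T^j)$ given $Z$, it is therefore enough to condition on the sums of the $z_i^j$. It follows that the conditional precision of $\big((-1)^jT^j\big)_{j=0}^n$ is proportional to the quadratic form

$$\sum_{j=0}^nt_j^2+\omega\sum_{j=1}^n(t_j-t_{j-1})^2,\qquad\omega=\frac{V_kc^2}{1-2c^2}\ge\frac1{256\,\varepsilon}.$$

Define $\kappa>0$ by $\cosh\kappa=1+1/(2\omega)$, so that $\kappa\le\omega^{-1/2}\le16\sqrt\varepsilon$. The vector $t_j=\cosh(\kappa(j+\frac12))$ is annihilated by every row of the precision matrix except the last. It is thus proportional to the last column of the conditional covariance matrix. By symmetry $T^0$ and $T^n$ have equal conditional variances, so

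$$\rho_{AC|Z}\ge\frac{\cosh(\kappa/2)}{\cosh(\kappa(n+\frac12))}\ge\exp(-\kappa n).$$

Finally $2m\ge1/\varepsilon$, so $n\le\varepsilon\ell$ and $\kappa n\le16\varepsilon^{3/2}\ell$. □
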